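# A Short Proof of the Theoretical Guarantee of FastLSH

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing under the $l_2$ norm normally projects all $n$ coordinates of a vector. FastLSH, due to Tan, Wang, Xu, Luo and Du, projects only $m$ sampled coordinates. Its main theorem says that the projected difference of two points has, asymptotically in $m$, the characteristic function of a normal variable. In this paper, we prove the theorem from a second-moment bound and the inequality $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$. The proof takes a few lines, uses no limit theorem or special function, and gives an explicit error for every $m$. It covers both the truncated normal model of the original analysis and the exact distribution produced by the algorithm. The same second-moment bound yields the convergence of densities and of collision probabilities.

## 1. Introduction

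Nearest neighbor search asks for the point of a dataset that is closest to a query. In high dimensions, a standard approximate solution is locality-sensitive hashing (LSH) (Indyk & Motwani, 1998). The classic scheme for the $l_2$ norm, E2LSH (Datar et al., 2004), rounds a Gaussian projection and spends $O(n)$ time per hash value. FastLSH (Tan et al., 2023) samples $m$ coordinates before projecting, and spends $O(m)$.

The guarantee for FastLSH is its asymptotic equivalence to E2LSH, stated through characteristic functions in Theorem 4.6 of Tan et al. Their argument models the sampled squared distance by a truncated normal variable and derives the density of its square root. It then integrates to obtain the characteristic function of the projection in terms of $\operatorname{erfc}$, and finishes with the asymptotics of $\operatorname{erfc}$. We know of no other proof written for this theorem.

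Two general tools are also relevant. Central limit theorems have been applied to sparse projections by Li et al. (2006) and to count-sketch hashing by Verma & Pratap (2025). That route works for the exact FastLSH projection, which is a sum of independent terms, but it does not address the truncated model. Alternatively, Bartoszek & Erhardsson (2019, Theorem 2.1) use Stein's method to bound the Kolmogorov distance between a normal scale mixture and a normal distribution by the relative standard deviation of the mixing variance. The same quantity governs our bounds, but we need neither tool.

**Our Contribution:** We observe that the characteristic function never has to be computed. Let $V$ be the sampled squared distance, normalized so that its target value is $1$. The theorem compares $E[e^{-\tau V}]$ with $e^{-\tau}$ for bounded $\tau\ge0$, and
$$\big|E[e^{-\tau V}]-e^{-\tau}\big|\le\tau\,E|V-1|=O(m^{-1/2}).$$
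The complete proof is in Appendices A.2 and A.3. We also prove the two consequences that Tan et al. draw from the theorem, on densities and on collision probabilities. No result of their paper is assumed.

The ingredients are standard. Conditioning a sparse Gaussian projection on its support appears in Ailon & Chazelle (2009), and Dasgupta et al. (2011) brought that approach to LSH. The expression of the characteristic function as $E[e^{-\tau V}]$ is Lemma 4.2 of Tan et al., which we rederive in one line. What we add is the direct estimate that replaces the calculations following that lemma.

## 2. Preliminaries

Throughout, $X$ and $Z$ are standard normal variables, $\phi$ is their density, and $t_+=\max(t,0)$. The characteristic function of a random variable $W$ is $\varphi_W(x)=E[e^{ixW}]$. In particular, $\varphi_X(x)=e^{-x^2/2}$.

### 2.1. Locality Sensitive Hashing

**Definition 2.1.** A random hash function is *$(R,cR,p_1,p_2)$-sensitive* on a set of pairs of points if the pairs at distance at most $R$ collide with probability at least $p_1$, and those at distance at least $cR$ collide with probability at most $p_2$. The case of interest is $c>1$ and $p_1>p_2$.

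### 2.2. LSH for $l_2$ Norm

E2LSH with bucket width $w$ maps $\mathbf v\in\mathbb R^n$ to $\lfloor(\mathbf a^T\mathbf v+b)/w\rfloor$. Here $\mathbf a$ is a standard normal vector, and $b$ is independent and uniform on $[0,w]$.

Consider two reals at distance $t$. After the shift by $b$, the position of the smaller one within its bucket is uniform on $[0,w)$. The two share a bucket exactly when this position is below $w-t$, which has probability $(1-t/w)_+$. Two points at distance $s$ therefore collide with probability
$$p(s)=E\big[(1-s|X|/w)_+\big],\tag{1}$$
a strictly decreasing function of $s$.

### 2.3. Truncated Normal Distribution

Truncating a normal variable to $[0,\infty)$ means conditioning on the event $A$ that it is nonnegative. If its mean is positive, then $\Pr[A]\ge1/2$. Hence every random variable $Y\ge0$ satisfies
$$E[Y\mid A]=\frac{E[Y\mathbf 1_A]}{\Pr[A]}\le2E[Y].\tag{2}$$
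We need nothing else about truncation.

## 3. Fast LSH via Random Sampling

FastLSH draws independent uniform indices $I_1,\dots,I_m\in\{1,\dots,n\}$ and sets $S(\mathbf v)=(v_{I_1},\dots,v_{I_m})$. Its hash function is
$$h(\mathbf v)=\left\lfloor\frac{\tilde{\mathbf a}^TS(\mathbf v)+\tilde b}{\tilde w}\right\rfloor,$$
where $\tilde{\mathbf a}\in\mathbb R^m$ is standard normal, $\tilde b$ is uniform on $[0,\tilde w]$, and all choices are independent. Sampling is with replacement, so $h$ is defined for every $m\ge1$.

Fix $\mathbf v\ne\mathbf u$, and put
$$\mathbf d=\mathbf v-\mathbf u,\qquad s=\|\mathbf d\|_2,\qquad\mu=\frac{s^2}{n},\qquad\sigma^2=\frac1n\sum_{i=1}^n(d_i^2-\mu)^2.$$
Let $\tilde s=\|S(\mathbf d)\|_2$. Given the indices, the projected difference $\tilde{\mathbf a}^TS(\mathbf d)$ has distribution $\mathcal N(0,\tilde s^2)$. It is therefore distributed as $\tilde sX$, with $X$ independent of $\tilde s$. We normalize by writing
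$$V=\frac{\tilde s^2}{m\mu},\qquad\eta=\frac{\sigma}{\mu\sqrt m}.$$

Tan et al. replace the distribution of $\tilde s^2$ by an approximation, so there are two cases to consider.

* **Exact distribution.** Here $\tilde s^2=\sum_{j=1}^m d_{I_j}^2$, as in the algorithm.
* **Truncated model.** Here $\tilde s^2$ is $\mathcal N(m\mu,m\sigma^2)$ truncated to $[0,\infty)$. Equivalently, $V$ is $1+\eta Z$ conditioned on $A=\{1+\eta Z\ge0\}$.

Every numbered result below holds in both cases.

## 4. Theoretical Analysis

We first express the probability of collision in terms of $V$. We then turn to the main theorem and its consequences, including one for limited $m$.

### 4.1. Probability of Collision

Under the exact distribution, $\tilde sX$ has an atom at zero if some $d_i=0$. We write $f_{\tilde sX}$ and $f_{|\tilde sX|}$ for the densities of the absolutely continuous parts of $\tilde sX$ and $|\tilde sX|$. In the truncated model there is no atom, and these are ordinary densities. Let $\tilde p$ be the probability of collision when the projected difference is distributed as $\tilde sX$.

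**Theorem 4.1.** *We have*
$$\tilde p=\Pr[\tilde s=0]+\int_0^{\tilde w}f_{|\tilde sX|}(t)\Big(1-\frac t{\tilde w}\Big)\,dt.$$
*If $\tilde w=\sqrt{m/n}\,w$, then $\tilde p=E\big[p(s\sqrt V)\big]$.*

*Proof.* See Appendix A.1.

In the truncated model the first term vanishes, and the formula is Theorem 4.4 of Tan et al.

### 4.2. The LSH Property of FastLSH

The main theorem uses only that $V$ is nonnegative and satisfies the following bound.

**Lemma 4.2.** *$E[(V-1)^2]\le2\eta^2$, and hence $E|V-1|\le\sqrt2\,\eta$.*

*Proof.* See Appendix A.2.

**Theorem 4.3 (Main theorem).** *For every $m\ge1$ and $x\in\mathbb R$, with $\tau=\frac{ms^2x^2}{2n}$,*
$$\left|\frac{\varphi_{\tilde sX}(x)}{\exp\big(-\frac{ms^2x^2}{2n}\big)}-1\right|\le\sqrt2\,\eta\,\tau e^{\tau}.\tag{3}$$
*Consequently, for every constant $K>0$,*
$$\lim_{m\to\infty}\frac{\varphi_{\tilde sX}(x)}{\exp\big(-\frac{ms^2x^2}{2n}\big)}=1\qquad\text{uniformly over }|x|\le Km^{-1/2}.$$

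*Proof.* See Appendix A.3.

The limit is Theorem 4.6 of Tan et al. As in their proof, it is taken with $\mu$ and $\sigma$ fixed. Inequality (3) also allows the dimension and the pair to vary with $m$, for instance to keep $m<n$. It then suffices that $\tau$ stay bounded and $\eta\to0$.

Their Corollary 4.7 asserts that the densities are asymptotically equal as well. Convergence of characteristic functions does not by itself imply this, so we derive it from Lemma 4.2.

**Corollary 4.4.** *For a fixed pair, as $m\to\infty$, we have $\Pr[\tilde s=0]\to0$ and*
$$\sup_{z\in\mathbb R}\Big|\sqrt{m\mu}\,f_{\tilde sX}\big(z\sqrt{m\mu}\big)-\phi(z)\Big|=O(m^{-1/2}).$$
*In particular, for every $K>0$, the ratio of $f_{\tilde sX}(t)$ to the density of $\mathcal N(0,ms^2/n)$ tends to $1$ uniformly over $|t|\le K\sqrt m$.*

*Proof.* See Appendix A.4.

The collision probabilities can be compared without densities or characteristic functions.

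**Corollary 4.5.** *If $\tilde w=\sqrt{m/n}\,w$, then for every $m\ge1$,*
$$|\tilde p-p(s)|\le\sqrt2\,\eta\,\big(1-p(s)\big).$$
*In particular, $\tilde p\to p(s)$ as $m\to\infty$.*

*Proof.* See Appendix A.5.

The text of Tan et al. gives the matching width as $\frac mnw$. The square root is needed because the width must scale with the standard deviation of the projection. Their numerical choices agree with this: their Figure 2 pairs $w=10$ with $\tilde w=0.86$ for $m=30$ and $n=4096$, and $10\sqrt{30/4096}\approx0.856$.

Corollary 4.5 also gives the LSH property for limited $m$. On the pairs with $\sigma/\mu\le\kappa$, FastLSH is
$$\Big(R,\ cR,\ p(R)-\kappa\sqrt{2/m},\ p(cR)+\kappa\sqrt{2/m}\Big)\text{-sensitive},$$
and $p_1>p_2$ once $m>8\kappa^2/(p(R)-p(cR))^2$. Since $\sum_id_i^4\le s^4$, the value $\kappa=\sqrt{n-1}$ covers all pairs.

When $m$ is much smaller than $n$, closeness to E2LSH does require a restriction on the pairs. Two points that differ in a single coordinate collide under the algorithm with probability at least $1-m/n$, however far apart they are.

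## 5. Conclusion

Conditioned on the sampled coordinates, FastLSH acts on a pair as E2LSH would at the random distance $s\sqrt V$. The mean square deviation of $V$ from $1$ is $O(1/m)$, and one Lipschitz estimate turns this into the main theorem. The argument gives explicit errors, and it applies to the algorithm itself as well as to its truncated normal model.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1

The random shift argument of Section 2.2 gives $\tilde p=E[(1-|\tilde sX|/\tilde w)_+]$. Separating the events $\tilde s=0$ and $\tilde s>0$ gives the first formula. If $\tilde w=\sqrt{m/n}\,w$, then $\tilde s/\tilde w=s\sqrt V/w$. Conditioning on $V$ and using (1) gives the second. ∎

### A.2. Proof of Lemma 4.2

Under the exact distribution, $V$ is the average of $m$ independent variables with mean $1$ and variance $\sigma^2/\mu^2$, so $E[(V-1)^2]=\eta^2$. In the truncated model, (2) gives $E[(V-1)^2]=E[\eta^2Z^2\mid A]\le2\eta^2$. The bound on $E|V-1|$ follows by Cauchy–Schwarz. ∎

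### A.3. Proof of Theorem 4.3

Conditioning on $\tilde s$ gives $\varphi_{\tilde sX}(x)=E[e^{-x^2\tilde s^2/2}]=E[e^{-\tau V}]$. The function $y\mapsto e^{-\tau y}$ is $\tau$-Lipschitz on $[0,\infty)$, so Lemma 4.2 yields
$$\big|\varphi_{\tilde sX}(x)-e^{-\tau}\big|\le\tau\,E|V-1|\le\sqrt2\,\eta\,\tau.$$
Multiplying by $e^\tau$ proves (3). If $|x|\le Km^{-1/2}$, then $\tau\le\mu K^2/2$, while $\eta\to0$. ∎

**Remark (a wider range).** Treating the two cases separately extends the limit to $|x|=o(m^{-1/4})$, that is, to $\tau=o(\sqrt m)$. The ratio in the theorem is $r=E[e^{-\tau(V-1)}]$. In the truncated model, (2) gives $|r-1|\le2E|e^{-\tau\eta Z}-1|$, which tends to $0$ by dominated convergence because $\tau\eta\to0$.

Under the exact distribution, $r\ge1$ by Jensen's inequality. Independence and the bound $e^{-a}\le1-a+a^2/2$ for $a\ge0$ give
$$r\le e^\tau\Big(1-\frac\tau m+\frac{\tau^2(1+\sigma^2/\mu^2)}{2m^2}\Big)^m\le\exp\Big(\frac{\tau^2(1+\sigma^2/\mu^2)}{2m}\Big)\to1.$$

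### A.4. Proof of Corollary 4.4

If $\sigma=0$, then $V=1$ and there is nothing to prove, so assume $\sigma>0$. Lemma 4.2 and Markov's inequality give $\Pr[V<1/2]\le8\eta^2$. In particular, $\Pr[\tilde s=0]\to0$.

Put $k_z(y)=y^{-1/2}\phi(z/\sqrt y)$ for $y>0$, and $k_z(0)=0$. Since $\tilde sX/\sqrt{m\mu}=\sqrt V X$, conditioning on $V$ gives
$$\sqrt{m\mu}\,f_{\tilde sX}\big(z\sqrt{m\mu}\big)=E[k_z(V)].$$
With $\zeta=z/\sqrt y$, we have $k_z'(y)=\frac12y^{-3/2}(\zeta^2-1)\phi(\zeta)$. As $|\zeta^2-1|\phi(\zeta)\le\phi(0)<1/2$, the function $k_z$ is $1$-Lipschitz on $[1/2,\infty)$. Also $k_z(1)=\phi(z)$ and $\phi\le1$. Splitting at $V=1/2$ gives, for every $z$,
$$\big|E[k_z(V)]-\phi(z)\big|\le E|V-1|+\Pr[V<1/2]+E\big[V^{-1/2};\,0<V<1/2\big].$$
The first two terms sum to at most $\sqrt2\,\eta+8\eta^2=O(m^{-1/2})$. We bound the third in each case.

* **Exact distribution.** Let $\delta$ be the smallest nonzero $|d_i|$. If $V>0$, then $V\ge\delta^2/(m\mu)$. The term is therefore at most $8\eta^2\sqrt{m\mu}/\delta=O(m^{-1/2})$.
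* **Truncated model.** On $(0,1/2)$, the density of $V$ is at most $\frac2\eta\phi\big(\frac1{2\eta}\big)$, which is $O(\eta)$. Since $\int_0^{1/2}y^{-1/2}dy=\sqrt2$, the term is $O(\eta)=O(m^{-1/2})$.

This proves the uniform estimate. For the ratio, take $z=t/\sqrt{m\mu}$ and divide by $\phi(z)\ge\phi(K/\sqrt\mu)>0$. ∎

### A.5. Proof of Corollary 4.5

Let $a,y\ge0$. The number $\min(1,a\sqrt y)$ lies between $\min(1,a)$ and $\min(y,ay)=y\min(1,a)$, as one sees by comparing the arguments of the minima for $y\le1$ and for $y\ge1$. Hence
$$\big|\min(1,a\sqrt y)-\min(1,a)\big|\le|y-1|\min(1,a).$$
Substitute $a=s|X|/w$ and $y=V$. By Theorem 4.1 and (1), the two minima on the left have expectations $1-\tilde p$ and $1-p(s)$. The independence of $V$ and $X$, together with Lemma 4.2, gives
$$|\tilde p-p(s)|\le E|V-1|\,\big(1-p(s)\big)\le\sqrt2\,\eta\,\big(1-p(s)\big).\qquad∎$$
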